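\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\Norm#1{\|#1\|}
\def\E{\mathcal{E}}
\def\F{\mathcal{F}}
\def\Q{\mathcal{Q}}
\def\Cset{\mathcal{C}}
\def\Ekin{\E_{\mathrm{kin}}}
\def\Emet{\E_{\mathrm{met}}}
\def\f{\mathfrak{f}}
\def\tD{\widetilde D}

\title{Robustness and the growth of loops\\ in optimal networks with concave metabolic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
We consider the Hu--Cai energy of transportation networks on quasi-uniform meshes of the $d$-dimensional cube, $d\ge2$, with one source, uniformly distributed sinks and metabolic exponent $\frac{d-1}{d+1}<\gamma<1$. Its minimizers are trees.
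We prove that if any fixed positive multiple of the logarithm of the Fiedler number is subtracted from the energy, then the number of independent loops of every global minimizer grows at least like a power of the inverse mesh size.
We also treat the problem, proposed by Haskovec and Vyb\'\i ral, of minimizing the energy under a lower bound $\mu$ on the (normalized) Fiedler number.
For small $\mu$ the minimizers are trees, while for large $\mu$ they again have polynomially many loops.
In the latter regime trees are still optimal up to a constant factor, but on all sufficiently fine meshes an admissible network with $K$ loops misses the minimal energy by at least a negative power of $K+1$, with constants independent of the mesh size.

\section{Introduction}
This paper is concerned with the origin of loops in the network formation model of Hu and Cai \cite{HC}. The model selects the edge conductivities of a graph by minimizing the sum of a pumping cost and a metabolic cost, the latter being a power $\gamma$ of the conductivity. For leaf venation one usually takes $\gamma$ between $1/2$ and $1$. If $\gamma<1$, the minimizers contain no loops, see \cite{Durand,BHMR} and, for non-Newtonian fluids, \cite{AHN}. The veins of most leaves, however, form a very large number of loops.

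A common explanation is that loops make the network robust. Corson \cite{Corson} and Katifori, Sz\"oll\H osi and Magnasco \cite{KSM} observed numerically that fluctuating loads or random damage lead to networks with many loops, and the onset of loop formation was analyzed in \cite{KRW}. Computations for the mean effective resistance with concave cost are reported in \cite{Tovar}. Haskovec and Vyb\'\i ral \cite{HV} proposed to measure robustness by the Fiedler number \cite{Fiedler73} of the conductivity matrix. They studied the convex case $\gamma=1$ and found loops in examples and simulations. For $\gamma<1$ their functional is in general unbounded from below, and they suggested imposing a lower bound on the Fiedler number instead, leaving this problem open. To our knowledge, it has not been proved for any of these models that the number of loops is unbounded under mesh refinement when the cost is concave.

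It is not obvious that a bound on the Fiedler number should produce loops at all. Every spanning tree satisfies it once its conductivities are large enough, and opening a new edge has infinite marginal cost.

Our first goal is to show that it does. We work on a mesh of size $h$ in dimension $d\ge2$, with one source and uniform sinks, and with $\frac{d-1}{d+1}<\gamma<1$. In the plane this includes all $\gamma\in[1/2,1)$. We prove that if the required normalized Fiedler number exceeds a constant, then every admissible network satisfies
\[
 1+\text{number of loops}\ \ge\ c\,(\text{energy}-\text{minimal energy}+h)^{-\theta},
\]
with $c,\theta>0$ independent of $h$. Hence the minimizers have polynomially many loops. These loops are not an artifact of the mesh, since no sequence of networks with boundedly many loops is asymptotically optimal. Our second goal is to show that no threshold is needed if robustness is rewarded rather than prescribed: in the same setting, an arbitrarily small logarithmic reward yields at least $ch^{-\theta}-1$ loops in every global minimizer.

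The mechanism is as follows. If a Fiedler vector jumps between two nearby veins, then a short link between them raises its Rayleigh quotient at little cost. An almost optimal network therefore has an approximate Fiedler vector which is nearly continuous in space. On the other hand, a Fiedler vector is constant, up to a factor close to one, on each small tree hanging from the rest of the network. If there are few loops, then near a suitable zero it takes too few values to be continuous. Most of the work goes into making the first step rigorous, since the problem is not convex and the Fiedler number may be a multiple eigenvalue.

Several of our tools are known. We use the dyadic construction of Xia \cite{Xia} from branched transport, and our estimate on the pressure is modeled on Santambrogio's H\"older estimate for the landscape function \cite{San}. Vector-valued multipliers for the Fiedler number appear, for linear cost, in \cite{SBXD,GHW}. The monotonicity of eigenvectors along pendant trees goes back to Fiedler \cite{Fiedler75}, and the passage from capacity bounds to Sobolev inequalities to Maz'ya \cite{Mazya}.

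The paper is structured in the following way. Section \ref{sec:model} sets up the model and its basic estimates. Section \ref{sec:structure} states the results and reduces them to Theorem \ref{thm:main}. In Section \ref{sec:reg} we construct the nearly continuous Fiedler vector, and in Section \ref{sec:few} we show that networks with few loops cannot have one. Three elementary lemmas are proved in the Appendix.

\section{The model}\label{sec:model}
Throughout the paper we fix $d\ge2$ and $\frac{d-1}{d+1}<\gamma<1$, and put
\[
 \alpha:=\frac{2\gamma}{1+\gamma}\in(0,1),\qquad \beta:=\frac{1+\gamma-d(1-\gamma)}2\in(0,1).
\]
The condition on $\gamma$ is the condition $1-1/d<\alpha<1$ of \cite{Xia}. Distances and balls in $\R^d$ refer to the maximum norm.

Let $h\le1/8$ be a power of $1/2$ and divide $[0,1)^d$ into half-open cubes of side $h$, called \emph{cells}. Let $(V,E)$ be a graph with $V\subset[0,1)^d$ and edge lengths $L_e$. We assume that, for some $\Lambda\ge1$,
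\begin{enumerate}[(M1)]
\item each cell contains at least one and at most $\Lambda$ vertices;
\item each edge $e=(x,y)$ satisfies $|x-y|\le\Lambda h$ and $h/\Lambda\le L_e\le\Lambda h$;
\item any two vertices with $|x-y|\le2h$ are joined by a path of at most $\Lambda$ edges.
\end{enumerate}
This covers cubic grids and, after a change of coordinates, quasi-uniform triangulations of bi-Lipschitz images of a cube. We write $X\lesssim Y$ or $X=O(Y)$ for inequalities with constants depending only on $d,\gamma,\Lambda$, and $X\approx Y$ for two-sided ones.

Let $m$ be the uniform probability measure on $V$. Unless stated otherwise, integrals and the norms $\Norm\cdot_q$ and $\Norm\cdot:=\Norm\cdot_2$ refer to $m$, and $v_B$ is the mean of $v$ over $B$. A \emph{box} is a cube which is a union of cells and whose side $r$ is a power of $1/2$. We identify it with the set of its vertices, which has measure $\approx r^d$.

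A \emph{network} is a vector of conductivities $C\in\Cset:=[0,\infty)^E$. Edges with $C_e>0$ are \emph{active}, and $C$ is \emph{connected} if they connect $V$. The number of independent loops of a connected network is
\[
 K[C]:=\#\{e;\ C_e>0\}-|V|+1 .
\]
For scalar or vector-valued functions on $V$ we write $\nabla_ev:=v(x)-v(y)$, $e=(x,y)$, and introduce the two comparable forms
\[
 D_C(v):=\sum_{e\in E}\frac{C_e}{L_e}|\nabla_ev|^2,\qquad \tD_C(v):=\sum_{e\in E}\frac{C_e}{h}|\nabla_ev|^2 .
\]

As in the leaf example of \cite{HV}, there is a single source $o\in V$ and the sinks are uniform. For connected $C$, the pressure drop $z=z[C]\ge0$ relative to the source is determined by $z(o)=0$ and the Kirchhoff law
\begin{equation}\label{eq:kirchhoff}
 D_C(z,\varphi)=\int\varphi-\varphi(o)\qquad\text{for all }\varphi:V\to\R .
\end{equation}
The fluxes are $Q_e=-C_e\nabla_ez/L_e$. They form an acyclic flow, so $|Q_e|\le1$. The energy of \cite{HC} is
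\[
 \E[C]:=\Ekin[C]+\Emet[C],\qquad \Ekin[C]:=D_C(z),\qquad\Emet[C]:=\frac1\gamma\sum_{e\in E}L_eC_e^\gamma ,
\]
with $\Ekin[C]:=+\infty$ for disconnected $C$. The metabolic coefficient and the total intensity of the sinks have been set to one, which amounts to rescaling $C$. We shall often use that $\Emet$ is subadditive.

By \eqref{eq:kirchhoff}, every $p$ with $p(o)=0$ satisfies
\begin{equation}\label{eq:dual}
 \Ekin[C]=2\int p-D_C(p)+D_C(p-z).
\end{equation}
In particular, for $A\in\Cset$ and $p=z[C+A]$,
\begin{equation}\label{eq:gain}
 \Ekin[C]-\Ekin[C+A]=D_C(p-z)+D_A(p).
\end{equation}

\subsection{The Fiedler number}
\begin{definition}
The Fiedler number $\f[C]$ is the second smallest eigenvalue of the graph Laplacian with edge weights $C_e$. Its normalized version is
\[
 \lambda[C]:=\frac{|V|}h\,\f[C]=\min\Big\{\tD_C(v);\ \int v=0,\ \Norm v=1\Big\}.
\]
For $\mu>0$ we set $\Cset_\mu:=\{C\in\Cset;\ \lambda[C]\ge\mu\}$ and $\E_\mu:=\min_{\Cset_\mu}\E$.
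\end{definition}
The minimum is attained because $\E$ is coercive and lower semicontinuous. Proposition \ref{prop:trees} below shows that this normalization keeps the energy of order one as $h\to0$.

\subsection{Auxiliary networks and cut-off functions}
Any two vertices $x\ne y$ are joined by a path of length $l\lesssim|x-y|+h$. Giving its edges the conductivity $kl$, we obtain a network $A$, called a \emph{link of conductance} $k$, with
\begin{equation}\label{eq:link}
 k|v(x)-v(y)|^2\le D_A(v)\quad\text{for all }v,\qquad \Emet[A]\lesssim(|x-y|+h)^{1+\gamma}k^\gamma .
\end{equation}
The proofs of the next three lemmas are in the Appendix.

\begin{lemma}\label{lem:aux}
For every box $B$ of side $r$ and every measure $\sigma$ on $B$ there is a network $A=A[B,\sigma]$ with
\[
 \Emet[A]\lesssim r^{1+\gamma}\sigma(B)^\gamma,\qquad \int|v-v_B|^2\,d\sigma\le D_A(v)\quad\text{for all }v .
\]
If $\sigma=m|_B$ and $0\le d(1-2/q)<\beta$, then also $\Norm{v-v_B}^2_{L^q(B)}\lesssim r^{-\beta}D_A(v)$, with a constant depending on $q$.
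\end{lemma}

\begin{lemma}\label{lem:cut}
Let $C\in\Cset$, $E'\subset E$ and $W:=\sum_{e\in E'}L_eC_e^\gamma$. For every ball of radius $r$ there is $\eta:V\to[0,1]$, equal to $1$ on the ball and to $0$ outside the concentric ball of radius $2r$, such that
\[
 \sum_{e\in E'}\frac{C_e}{L_e}|\nabla_e\eta|^2\lesssim r^{-1-1/\gamma}\,W^{1/\gamma}.
\]
\end{lemma}

\begin{definition}
Let $C$ be connected and let $D$ be $D_C$ or $\tD_C$. We say that $v$ \emph{solves $(D,f)$ up to $\delta$} if
\[
 \Big|D(v,\varphi)-\int f\cdot\varphi\Big|^2\le\delta\,D(\varphi)\qquad\text{whenever }\varphi(o)=0 .
\]
Equivalently, $D(v-\hat v)\le\delta$, where $\hat v$ is the exact solution with $\hat v(o)=v(o)$.
\end{definition}

\begin{lemma}\label{lem:cacc}
Let $D(v)=\sum_ec_e|\nabla_ev|^2$ be one of these forms.
\begin{enumerate}[(i)]
\item If $v>0$ on the support of $\zeta$ and at its neighbors, then $D(v,\zeta^2/v)\le D(\zeta)$.
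\item Let $\psi:V\to[0,1]$, $\psi(o)=0$, and define the measure $\sigma_\psi(x):=\frac12\sum_{e\ni x}c_e|\nabla_e\psi|^2$. If $v$ solves $(D,f)$ up to $\delta$, then
\[
 D(\psi v)\lesssim\int|v|^2\,d\sigma_\psi+\int\psi^2|f||v|+\delta .
\]
\end{enumerate}
\end{lemma}

\subsection{Bounds on the pressure and on the energy}
\begin{lemma}\label{lem:press}
Let $C$ be connected, $z=z[C]$, and assume that
\begin{equation}\label{eq:sat}
 \Ekin[C]\le\Ekin[C+A]+2\Emet[A]\qquad\text{for all }A\in\Cset .
\end{equation}
Let $B$ be a box of side $r$ and $\emptyset\neq B'\subset B$. If $|v_{B'}-v_B|^2\le R\,D_C(v)$ for all $v$, then $|z_{B'}-z_B|^2\lesssim r^{1+\gamma}R^{1-\gamma}$. Moreover,
\[
 |z(x)-z(y)|\lesssim\lambda[C]^{-(1-\gamma)/2}(|x-y|+h)^\beta\qquad\text{for all }x,y\in V.
\]
\end{lemma}
\begin{proof}
Take $A=A[B,\sigma]$ with $\sigma=m|_{B'}/(R\,m(B'))$ and let $p=z[C+A]$. Then $|p_{B'}-p_B|^2\le RD_A(p)$, and \eqref{eq:gain} and \eqref{eq:sat} give
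\[
 |z_{B'}-z_B|^2\le2R\big(D_C(p-z)+D_A(p)\big)\le4R\,\Emet[A]\lesssim r^{1+\gamma}R^{1-\gamma}.
\]
If $m(B')\gtrsim r^d$, we may take $R\approx r^{-d}/\lambda[C]$ and obtain $|z_{B'}-z_B|\lesssim\lambda[C]^{-(1-\gamma)/2}r^\beta$. The points $x,y$ lie in a box of side $\lesssim|x-y|+h$. We pass from this box to $\{x\}$ and to $\{y\}$ by successive bisections and sum the geometric series.
\end{proof}

\begin{proposition}\label{prop:trees}
Every network satisfies $\Emet[C]\gtrsim\lambda[C]^\gamma$ and $\E[C]\gtrsim1$. There is $\mu_-=\mu_-(d,\gamma,\Lambda)>0$ such that every minimizer $C^0$ of $\E$ on $\Cset$ is a spanning tree with $\E[C^0]\lesssim1$ and $\lambda[C^0]\ge\mu_-$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:cut} with $E'=E$ to the ball of radius $1/8$ around $o$. Then $D_C(\eta)\lesssim\Emet[C]^{1/\gamma}$, while the variance of $\eta$ and $|\int\eta-\eta(o)|$ are both $\gtrsim1$. Hence $\lambda[C]\lesssim\Emet[C]^{1/\gamma}$ and, by \eqref{eq:kirchhoff}, $\Ekin[C]\gtrsim\Emet[C]^{-1/\gamma}$. This proves the first claim.

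Lemma \ref{lem:aux}, with $B=V$ and a unit mass at $o$, yields a network with $\Ekin\le1$ and $\Emet\lesssim1$. Thus $\E[C^0]\lesssim1$. Global minimizers with $\gamma<1$ are loop-free by \cite[Theorem 2.1]{BHMR}, so $C^0$ is a spanning tree.

Let $z=z[C^0]$. Lemma \ref{lem:cacc}(i) with $v=z+t$, $t\downarrow0$, gives $\Norm\zeta^2\le\Norm z_\infty D_{C^0}(\zeta)$ whenever $\zeta(o)=0$. Therefore $\lambda[C^0]\gtrsim1/\Norm z_\infty$. Since $C^0$ satisfies \eqref{eq:sat}, Lemma \ref{lem:press} implies $\Norm z_\infty\lesssim\Norm z_\infty^{(1-\gamma)/2}$, and so $\Norm z_\infty\lesssim1$.
\end{proof}

\section{Structure of optimal robust networks}\label{sec:structure}
Consider the quantity
\[
 \Delta[C]:=\frac{d}{dt}\Big|_{t=1}\E[tC]=\gamma\Emet[C]-\Ekin[C].
\]
It vanishes for unconstrained minimizers, and it is positive if the network is thicker than the transport task alone would require. Our main result says that an almost optimal network with this property has many loops. In all three theorems we assume (M1)--(M3), $d\ge2$, $\frac{d-1}{d+1}<\gamma<1$, and the sources and sinks of \eqref{eq:kirchhoff}.

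\begin{theorem}\label{thm:main}
There is $\theta=\theta(d,\gamma)>0$ with the following property. For every $\Theta\ge1$ there is $c=c(d,\gamma,\Lambda,\Theta)>0$ such that, for all $\mu\in[1/\Theta,\Theta]$ and all $C\in\Cset_\mu$ with $\Delta[C]\ge1/\Theta$,
\begin{equation}\label{eq:main}
 K[C]+1\ \ge\ c\,\big(\E[C]-\E_\mu+h\big)^{-\theta}.
\end{equation}
\end{theorem}

The proof occupies Sections \ref{sec:reg} and \ref{sec:few}. We first derive two consequences.

\subsection{Prescribed robustness}
\begin{theorem}\label{thm:constr}
There are $0<\mu_-<\mu_+$, depending only on $d,\gamma,\Lambda$, such that the following holds.
\begin{enumerate}[(i)]
\item For every $\mu>0$ we have $\E_\mu\approx1+\mu^\gamma$, and $\Cset_\mu$ contains a tree with energy $\lesssim\E_\mu$.
\item If $\mu\le\mu_-$, every global minimizer of $\E$ on $\Cset_\mu$ is a tree.
\item If $\mu\ge\mu_+$, then \eqref{eq:main} holds for all $C\in\Cset_\mu$, with $c=c(d,\gamma,\Lambda,\mu)>0$. In particular, every global minimizer has at least $ch^{-\theta}-1$ loops, and every $C\in\Cset_\mu$ with at most $K$ loops satisfies
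\[
 \E[C]\ge\E_\mu+\Big(\frac c{K+1}\Big)^{1/\theta}-h .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Claims (i) and (ii) follow from Proposition \ref{prop:trees}, the tree in (i) being $\max\{1,\mu/\mu_-\}\,C^0$. They do not use Theorem \ref{thm:main}.

In (iii) we may assume $\E[C]\le\E_\mu+1$, since otherwise \eqref{eq:main} holds with $c=1$. As $C+C^0\in\Cset_\mu$, we have
\[
 \E[C]\le1+\E[C+C^0]\le1+\E[C^0]+\Emet[C].
\]
Thus $\Ekin[C]\lesssim1$ uniformly in $\mu$, whereas $\Emet[C]\gtrsim\mu^\gamma$. If $\mu_+$ is large enough, then $\Delta[C]\ge1$ and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Rewarded robustness}
The functional of \cite{HV} subtracts a multiple of $\f[C]$ from $\E[C]$. Subtracting a multiple of the logarithm keeps the functional bounded from below for $\gamma<1$ and makes the normalization of $\f$ irrelevant.

\begin{theorem}\label{thm:reward}
For every $\kappa>0$ the functional $\F[C]:=\E[C]-\kappa\log\f[C]$ attains its minimum on $\Cset$. There is $c=c(d,\gamma,\Lambda,\kappa)>0$ such that every global minimizer has at least $ch^{-\theta}-1$ loops.
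\end{theorem}
\begin{proof}
Up to an additive constant, $\F=\E-\kappa\log\lambda$. This functional is lower semicontinuous, and it is coercive because $\E\gtrsim\lambda^\gamma$. Let $C$ be a minimizer and $\mu:=\lambda[C]$. Then $\E[C]=\E_\mu$, and comparison with $C^0$ gives
\[
 0\le\E[C]-\E[C^0]\le\kappa\log(\mu/\mu_-).
\]
Hence $\mu\ge\mu_-$. Since $\E[C]\gtrsim\mu^\gamma$, the number $\mu$ is also bounded from above in terms of $d,\gamma,\Lambda,\kappa$. Differentiating $\F[tC]$ at $t=1$ gives $\Delta[C]=\kappa$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{remark}
The exponent $\theta$ given by the proof is small, and we do not determine the true growth rate or the arrangement of the loops. For $\mu_-<\mu<\mu_+$ our results apply only if $\Delta[C]$ stays away from zero. We make no claim about arbitrary local minimizers or about $\gamma\le\frac{d-1}{d+1}$.
\end{remark}

\section{Regularity of almost optimal networks}\label{sec:reg}
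From now on $\mu$ and $C$ are as in Theorem \ref{thm:main}, and implicit constants may also depend on $\Theta$. We put
\[
 \eps:=\E[C]-\E_\mu+h .
\]
By decreasing $c$ in \eqref{eq:main}, we may assume that $\eps$ is smaller than any given constant. We abbreviate $D=D_C$, $\tD=\tD_C$, $z=z[C]$, and for active edges we write
\[
 w_e:=L_eC_e^\gamma,\qquad R_e:=L_e/C_e .
\]
The \emph{resistance} of a path of active edges is the sum of its $R_e$. Theorem \ref{thm:constr}(i) gives $\E[C]\lesssim1$. Together with $\lambda[C]\ge\mu$ and \eqref{eq:kirchhoff} this implies
\begin{equation}\label{eq:poinc}
 \Norm{v-v(o)}^2\lesssim D(v)\qquad\text{for all }v .
\end{equation}

Let $A^+$ minimize $\Ekin[C+A]+2\Emet[A]$ over $A\in\Cset$, and put $z^+:=z[C+A^+]$. By subadditivity, $C+A^+$ satisfies \eqref{eq:sat}. Since $C+A^+\in\Cset_\mu$, we have
\[
 2\Emet[A^+]\le\Ekin[C]-\Ekin[C+A^+]\le\eps+\Emet[A^+].
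\]
The middle term is therefore at most $2\eps$. From \eqref{eq:gain} and Lemma \ref{lem:press} we get
\begin{equation}\label{eq:zplus}
 D(z-z^+)\le2\eps,\qquad |z^+(x)-z^+(y)|\lesssim(|x-y|+h)^\beta .
\end{equation}

\subsection{Approximate multipliers}
The following lemma replaces the optimality conditions. For each cheap network $A$ it provides an approximate pressure and approximate Fiedler vectors which vary little along $A$.

\begin{lemma}\label{lem:mult}
Let $A\in\Cset$ and $\delta:=\eps+\Emet[A]$. There are $p:V\to\R$ with $p(o)=0$ and $U:V\to\R^{|V|}$ with $\int U=0$ such that
\[
 b_e:=\frac{C_e}{L_e}|\nabla_ep|^2+\frac{C_e}h|\nabla_eU|^2\le w_e
\]
on all active edges, and
\begin{equation}\label{eq:mult}
 D_A(p)+\tD_A(U)+D(p-z)+\big(\tD(U)-\mu\Norm U^2\big)+\sum_e(w_e-b_e)\le\delta .
\end{equation}
\end{lemma}
\begin{proof}
Let $C'$ minimize the convex function
\[
 \Psi(C'):=\Ekin[C'+A]+\sum_{C_e>0}L_eC_e^{\gamma-1}C'_e
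\]
among networks $C'$ supported on the active edges of $C$ and satisfying $\lambda[C'+A]\ge\mu$. The constraint is a linear matrix inequality on the functions with zero mean, and it holds strictly at $C'=2C$. Thus the Karush--Kuhn--Tucker conditions hold, with a positive semidefinite multiplier which we write as $\sum_iU_i\otimes U_i$. With $U=(U_i)$ and $p=z[C'+A]$, they read
\[
 \tD_{C'+A}(U)=\mu\Norm U^2,\qquad \frac{|\nabla_ep|^2}{L_e}+\frac{|\nabla_eU|^2}h\le L_eC_e^{\gamma-1}\quad\text{if }C_e>0,
\]
with equality where $C'_e>0$. So $b_e\le w_e$, and
\[
 \Psi(C')=2\int p-D_{C'+A}(p)+D_{C'}(p)+\tD_{C'}(U)=2\int p-D_A(p)+\mu\Norm U^2-\tD_A(U).
\]
Since $\Emet$ is subadditive and lies below its tangent at $C$,
\[
 \E[C]-\eps\le\E[C'+A]\le\Psi(C')+\Emet[C]-\sum_ew_e+\Emet[A].
\]
This means $\Ekin[C]+\sum_ew_e-\Psi(C')\le\delta$. Inserting \eqref{eq:dual} and $\sum_eb_e=D(p)+\tD(U)$, we obtain \eqref{eq:mult}.
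\end{proof}

All five terms in \eqref{eq:mult} are nonnegative. In particular, $p$ solves $(D,1)$ up to $\delta$. The Cauchy--Schwarz inequality for the nonnegative form $\tD(v)-\mu\Norm{v-\int v}^2$ shows that $U$ solves $(\tD,\mu U)$ up to $\delta$. Moreover, $b_e\le w_e$ gives $\Norm p+\Norm U\lesssim1$. If $\hat U$ is the exact solution of $(\tD,\mu U)$ and $J_e:=C_e\nabla_e\hat U/h$ is its flux, then
\begin{equation}\label{eq:tight}
 w_e\lesssim R_e\big(Q_e^2+|J_e|^2\big)+\xi_e,\qquad\text{where }\xi_e\ge0,\quad\sum_e\xi_e\lesssim\delta .
\end{equation}

\subsection{A Sobolev inequality}
\begin{lemma}\label{lem:cap}
There is $\nu=\nu(d,\gamma)>0$ such that the following holds. If $\phi:V\to[0,1]$, $\phi(o)=0$ and $D(\phi)\le I$ with $\eps^{1/4}\le I\le1$, then $m\{\phi=1\}\lesssim I^{1+\nu}$.
\end{lemma}
\begin{proof}
Put $\psi:=\min\{2\phi,1\}$ and let $E'$ be the set of active edges with $\psi=1$ at both ends. We first bound $W:=\sum_{E'}w_e$.

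The measure $\sigma:=\sigma_\psi+\psi^2m$ has mass $\lesssim I$. Partition $V$ into boxes $B$ of side $t\approx I^{(1-\gamma)/(d+2\beta)}$ and apply Lemma \ref{lem:mult} with $A=\sum_BA[B,\sigma|_B]$. By H\"older's inequality, $\delta\lesssim\eps+I^\gamma t^{2\beta}$. Since $|p_B|^2+|U_B|^2\lesssim t^{-d}$, Lemma \ref{lem:aux} gives
\[
 \int\big(p^2+|U|^2\big)\,d\sigma\lesssim\delta+It^{-d}.
\]
Here $It^{-d}\approx I^\gamma t^{2\beta}$ and $It^{-d}\ge I\ge\eps$. By \eqref{eq:mult} and Lemma \ref{lem:cacc}(ii),
\[
 W\le\delta+D(\psi p)+\tD(\psi U)\lesssim I^\gamma t^{2\beta}.
\]
Thus $W^{1/\gamma}\lesssim I^{1+\nu_1}$ for some $\nu_1=\nu_1(d,\gamma)\in(0,1]$.

Now let $r\in[h,1]$ and cover $V$ by $O(r^{-d})$ balls of radius $r$ with centers in $r\mathbb Z^d$. For each ball take $\eta$ from Lemma \ref{lem:cut} and set $\zeta:=\chi\eta$, where $\chi:=(2\phi-1)_+$. We have $|\nabla_e\zeta|\le|\nabla_e\chi|+|\nabla_e\eta|$ on $E'$. On the other active edges $\chi$ vanishes at one end, so $|\nabla_e\zeta|\le|\nabla_e\chi|$. Each edge meets the supports of $O(1)$ functions $\zeta$. Hence
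\[
 \sum_\zeta D(\zeta)\lesssim I+r^{-d-1-1/\gamma}I^{1+\nu_1}.
\]
For a fixed $\zeta$, by \eqref{eq:zplus} we can add a constant to $z^+$ to get a function $v\approx r^\beta$ on the support of $\zeta$ and at its neighbors. Then $D(\zeta^2/v)\lesssim r^{-2\beta}D(\zeta)+r^{-4\beta}$, because $D(z^+)\lesssim1$. Lemma \ref{lem:cacc}(i) and \eqref{eq:zplus} yield
\[
 r^{-\beta}\int\zeta^2\lesssim D(z,\zeta^2/v)\le D(\zeta)+\sqrt{2\eps D(\zeta^2/v)}\lesssim D(\zeta)+r^{-2\beta}\sqrt\eps .
\]
Summing over the balls and using $\sqrt\eps\le I^2$, we arrive at
\[
 m\{\phi=1\}\lesssim r^\beta I+r^{-d-1-1/\gamma}I^{1+\nu_1}.
\]
It remains to choose $r$ with $r^{d+1+1/\gamma}=I^{\nu_1/2}$.
\end{proof}

We fix $q=q(d,\gamma)\in(2,2+2\nu)$ with $d(1-2/q)<\beta$ and define
\[
 \beta_1:=\frac{1+\gamma}2-\frac{d(1-\gamma)}q,\qquad d_*:=\frac{1-\beta_1}{1-\alpha}=d+\beta-\frac{1+\gamma}2\,d\Big(1-\frac2q\Big).
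\]
Then $\beta<\beta_1<1$ and $d<d_*<d+\beta$. The last inequality will be decisive in Section \ref{sec:end}. We also fix the scales
\[
 r_0^d\approx\eps^{1/8},\qquad\delta_0:=r_0^\beta,\qquad M_0:=\delta_0^{1/2},\qquad\delta_1:=M_0^{(1-\alpha)\beta/2},\qquad\rho^{d+2\beta}\approx\delta_1,
\]
where $r_0$ and $\rho$ are powers of $1/2$. Each scale is comparable to a positive power of $\eps$ with exponent depending only on $d$ and $\gamma$, and
\[
 h\le\sqrt\eps\le r_0\le\delta_0\le M_0\le M_0^{1/2}\le\delta_1\le\rho .
\]

\begin{lemma}\label{lem:sob}
We have $|z^+(x)-z^+(y)|\lesssim|x-y|^{\beta_1}+\delta_0$ for all $x,y\in V$. Moreover, there is a network $A_0$ with $\Emet[A_0]\lesssim\delta_0$ such that
\begin{equation}\label{eq:sob}
 \Norm v_q^2\lesssim\tD_{C+A_0}(v)+\Norm v^2\qquad\text{for all }v .
\end{equation}
\end{lemma}
\begin{proof}
Let $v(o)=0$ and $D(v)=1$. For $1\le t\le t_0:=\eps^{-1/8}$, Lemma \ref{lem:cap} with $\phi=\min\{|v|/t,1\}$ gives $m\{|v|\ge t\}\lesssim t^{-2-2\nu}$. Together with \eqref{eq:poinc} this shows that
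\begin{equation}\label{eq:split}
 \Norm{v\,\mathbf 1_{|v|<t_0}}_q\lesssim1,\qquad\Norm{v\,\mathbf 1_{|v|\ge t_0}}_1\lesssim1/t_0\approx r_0^d .
\end{equation}
Hence $|v_B|\lesssim r^{-d/q}$ for boxes of side $r\ge r_0$. For such boxes Lemma \ref{lem:press} applies to $C+A^+$ with $R\approx r^{-2d/q}$, so one bisection changes the mean of $z^+$ by $O(r^{\beta_1})$. All smaller scales together contribute $O(r_0^\beta)$, by \eqref{eq:zplus}. This proves the first claim.

Partition $V$ into boxes $B$ of side $r_0$, let $\Pi$ denote averaging over these boxes, and put $A_0:=r_0^{-\beta}\sum_BA[B,m|_B]$. Lemma \ref{lem:aux} gives $\Emet[A_0]\lesssim r_0^{2\beta-\beta\gamma}\le\delta_0$ and, for all $v$,
\[
 \Norm{v-\Pi v}_q^2\le\sum_B\Norm{v-v_B}_{L^q(B)}^2\lesssim D_{A_0}(v).
\]
By \eqref{eq:split} we have $\Norm{\Pi v-v(o)}_q^2\lesssim D(v)$, and by \eqref{eq:poinc} we have $v(o)^2\lesssim D(v)+\Norm v^2$. These three bounds imply \eqref{eq:sob}.
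\end{proof}

Suppose that $x$ and $y$ are joined by a path on which $|Q_e|\ge M_0$. Since $\sum_eR_eQ_e^2\lesssim1$, its resistance is $O(M_0^{-2})$, so $z-z^+$ varies along it by $O(\sqrt\eps/M_0)$. For such $x,y$ we therefore have
\begin{equation}\label{eq:zhol}
 |z(x)-z(y)|\lesssim|x-y|^{\beta_1}+M_0 .
\end{equation}

\subsection{A nearly continuous Fiedler vector}
Let $H$ be the operator of the Dirichlet form $\tD_{C+A_0}$ on $L^2(m)$. Its nonzero eigenvalues are at least $\mu$. Let $X$ be the span of the eigenfunctions with eigenvalues in $[\mu,2\mu]$.

For a Dirichlet form, the inequality \eqref{eq:sob} with $q>2$ implies that $\Norm{e^{-H}}_{L^2\to L^\infty}$ is bounded in terms of $q$ and the constant in \eqref{eq:sob}, see \cite[Section 2.4]{Davies}. Thus $\Norm v_\infty\lesssim\Norm v$ on $X$. An orthonormal basis of $X$ then satisfies $\sum_iv_i(x)^2\lesssim1$ for all $x$, and integration gives $\dim X\lesssim1$.

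Suppose that Lemma \ref{lem:mult} is applied with $A\ge A_0$. Write $U=U^X+U'$, where $U^X$ is the componentwise orthogonal projection onto $X$. Since $\tD_{C+A_0}(U)-\mu\Norm U^2\le\delta$, we have
\begin{equation}\label{eq:high}
 \tD(U')+\Norm{U'}^2\lesssim\delta,\qquad\tD(U^X)-\mu\Norm{U^X}^2\le\delta,\qquad\Norm{U^X}_\infty\lesssim1 .
\end{equation}
In particular,
\begin{equation}\label{eq:Ubound}
 \int_T|U|\lesssim m(T)+\sqrt{m(T)\,\delta}\qquad\text{for all }T\subset V .
\end{equation}

We call a vertex $x$ \emph{thick} if $\varphi(x)^2\le\rho^{-d}\big(D(\varphi)+\Norm\varphi^2\big)$ for all $\varphi$.

\begin{proposition}\label{prop:u}
There is $u:V\to\R$ with $\int u=0$, $\Norm u\gtrsim1$ and $\Norm u_\infty+D(u)\lesssim1$ which solves $(\tD,\mu u)$ up to $O(\delta_1)$. For every box $B$ of side $2\rho$ it satisfies
\[
 \int_B|u-u_B|^2\lesssim\rho^{d+2\beta},\qquad|u(x)-u_B|\lesssim\rho^\beta\quad\text{for all thick }x\in B .
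\]
\end{proposition}
\begin{proof}
Consider the forms $\Q(v)=\int|v-v_B|^2d\sigma$, where $B$ is a box of side $2\rho$ and $\sigma$ is either $m|_B$ or a mass $\rho^d$ at a thick vertex of $B$. Each of them satisfies $\Q(v)\lesssim D(v)+\Norm v^2$.

We claim that boundedly many of these forms control all the others on $X$. Let $\mathcal A$ be the compact set of linear functionals $l$ on $X$ such that $l^2\le\Q$ for some $\Q$. Choose in $\mathcal A$ a basis $l_1,\dots,l_k$ of its span with maximal volume, and forms $\Q_i\ge l_i^2$, with data $(B_i,\sigma_i)$. By Cramer's rule, each $l\in\mathcal A$ is a combination of the $l_i$ with coefficients in $[-1,1]$. Since $\Q(v)=\max\{l(v)^2;\ l^2\le\Q\}$, we get $\Q\le k\sum_i\Q_i$ on $X$ for every $\Q$, where $k\le\dim X\lesssim1$.

Apply Lemma \ref{lem:mult} with $A=A_0+\sum_iA[B_i,\sigma_i]$. As $1+\gamma+d\gamma=d+2\beta$, we have $\delta\lesssim\delta_1$. By \eqref{eq:mult} and \eqref{eq:high}, both $\Q_i(U)$ and $\Q_i(U')$ are $O(\delta_1)$. Hence $\Q(U^X)\lesssim\delta_1$ for every $\Q$. Furthermore, \eqref{eq:mult} gives
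\[
 \mu\Norm U^2=\sum_ew_e-D(p)+O(\delta)=\Delta[C]+O(\sqrt\delta)\gtrsim1 .
\]
After a rotation of the target space, $U^X$ has at most $\dim X$ nonzero components. By \eqref{eq:high}, the one with the largest norm has all the required properties.
\end{proof}

\section{Networks with few loops}\label{sec:few}
We introduce the remaining parameters
\[
 a:=\rho^{\beta/4},\qquad s:=\rho^{\alpha(1-\alpha)\beta/16},\qquad\omega:=\frac{d+\beta-d_*}{1+d_*}\in(0,\beta),\qquad\ell:=s^{1+\omega}.
\]
They satisfy $\rho\le s^2\le\ell$ and $\rho^{\beta/2}\le s^\beta a$. We assume, for contradiction, that
\begin{equation}\label{eq:few}
 K_*:=(K[C]+1)\log(1/\eps)\le s^{-\omega/2}.
\end{equation}
Since $s$ is comparable to a fixed power of $\eps$, Theorem \ref{thm:main} follows once \eqref{eq:few} is shown to be impossible for small $\eps$.

\subsection{Pendant trees}
In the graph of active edges we repeatedly delete vertices of degree one other than $o$. What remains is the \emph{core}. Each deleted vertex $y$ has a unique path to the core, whose vertices (including $y$) we call its \emph{ancestors} and whose first edge we denote by $e_y$. Let $T_y$ be the set of vertices with ancestor $y$ and $M_y:=m(T_y)$. The Kirchhoff law gives $|Q_{e_y}|=M_y$.

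For $M\le1$ let $\Sigma_M$ consist of the core and all $y$ with $M_y\ge M$. Let $\pi_Mx$ be the first vertex of $\Sigma_M$ on the way from $x$ to the core. The gradient of $v\circ\pi_M$ equals that of $v$ on the active edges within $\Sigma_M$ and vanishes on the other active edges. So \eqref{eq:poinc} implies
\begin{equation}\label{eq:proj}
 \Norm{v\circ\pi_M-v(o)}^2\lesssim D(v).
\end{equation}
We write $\pi:=\pi_{M_0}$.

\begin{lemma}\label{lem:pend}
For $x\in\Sigma_{M_0}$ and $M_0\le M\le1$ we have $|x-\pi_Mx|\lesssim M^{1/d_*}$. Moreover,
\[
 m\{x\in V;\ |x-\pi x|>\rho\}\lesssim\delta_1,\qquad\Norm{u-u\circ\pi}^2\lesssim\delta_1 .
\]
\end{lemma}
\begin{proof}
For $e=e_y$, Young's inequality gives
\begin{equation}\label{eq:young}
 L_eM_y^\alpha\le w_e+R_eM_y^2 .
\end{equation}
Apply Lemma \ref{lem:mult} with $A=A_0$, so that $\delta\lesssim M_0^2$. For an edge $e=e_y$ between $x$ and $\pi_Mx$ we have $M_0\le M_y<M$, and $|J_e|=\mu|\int_{T_y}U|\lesssim M_y$ by \eqref{eq:Ubound}. Thus \eqref{eq:tight} and \eqref{eq:young} give
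\[
 L_eM^{\alpha-1}\lesssim R_eM_y+\xi_e/M_0 .
\]
The terms $R_eM_y$ add up to $z(x)-z(\pi_Mx)$. By \eqref{eq:zhol}, the distance $t=|x-\pi_Mx|$ therefore satisfies $t\lesssim M^{1-\alpha}(t^{\beta_1}+M_0)$. This proves the first claim.

Let $\sum'$ denote summation over the edges $e=e_y$ with $M_y<M_0$. By \eqref{eq:young} and $\E[C]\lesssim1$,
\[
 \int|x-\pi x|\lesssim\sum\nolimits'L_eM_y\lesssim M_0^{1-\alpha}\le\delta_1\rho ,
\]
and Markov's inequality gives the second claim. From the same bound, \eqref{eq:zplus}, \eqref{eq:proj} and Jensen's inequality we get
\[
 \sum\nolimits'R_eM_y^2=\int(z-z\circ\pi)\lesssim\int(|x-\pi x|+h)^\beta+\sqrt\eps\lesssim\delta_1^2 .
\]
Consequently $\int|u-u\circ\pi|\le\sum'M_y|\nabla_eu|\lesssim\delta_1D(u)^{1/2}$. The third claim follows since $u$ is bounded.
\end{proof}

By Lemma \ref{lem:pend} and \eqref{eq:zhol} there is a constant $M_1\gtrsim1$ such that $\tau:=\pi_{M_1}$ satisfies
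\begin{equation}\label{eq:M1}
 0\le z\circ\pi-z\circ\tau\le\frac1{2\Lambda\mu}.
\end{equation}
We call $\Sigma_{M_1}$ the \emph{trunk}. Outside the trunk, $u$ is essentially a slowly varying multiple of its value at the point of attachment.

\begin{lemma}\label{lem:ustar}
There is $g:V\to[1,2]$ with $g=g\circ\pi$ and $g=1$ on the trunk, such that $u^*:=g\cdot(u\circ\tau)$ satisfies $\Norm{u-u^*}^2\lesssim\delta_1$. If $x\in\Sigma_{M_0}$ and $y$ is an ancestor of $x$, then $|g(x)-g(y)|\lesssim(|x-y|+\rho)^\beta$.
\end{lemma}
\begin{proof}
The operator
\[
 Gf:=\sum_{y\in\Sigma_{M_0}\setminus\Sigma_{M_1}}\frac h{C_{e_y}}\,\mathbf 1_{T_y}\int_{T_y}f
\]
has a symmetric nonnegative kernel, and $G1\le\Lambda(z\circ\pi-z\circ\tau)$. By \eqref{eq:M1}, $\mu G$ has norm at most $1/2$ on $L^\infty$ and on $L^2$. Let $g$ solve $g=1+\mu Gg$. Then $1\le g\le2$, and for $x,y$ as in the statement
\[
 0\le g(x)-g(y)\le2\Lambda\mu\,(z(x)-z(y)).
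\]
So \eqref{eq:zhol} gives the last claim.

Since $\tau$ is constant on each $T_y$ in the sum, we have $u^*=u\circ\tau+\mu Gu^*$. The exact solution $\hat u$ of $(\tD,\mu u)$ satisfies $\hat u\circ\pi-\hat u\circ\tau=\mu Gu$, as one sees by testing with $\mathbf 1_{T_y}$. Hence
\[
 (1-\mu G)(u-u^*)=(u-u\circ\pi)+(u-\hat u)\circ\pi-(u-\hat u)\circ\tau .
\]
The right-hand side has squared norm $O(\delta_1)$, by Lemma \ref{lem:pend} and \eqref{eq:proj}.
\end{proof}

\subsection{The trunk}
\begin{lemma}\label{lem:trunk}
The vertices of the trunk can be divided into a set $Z$ with $m(\tau^{-1}Z)\lesssim K_*\rho^{d+\beta}$ and $O(K_*)$ paths, called \emph{segments}, which may be single vertices. Every subpath $\Gamma$ of a segment, with ends $x$ and $y$, has length $\lesssim|x-y|+\rho$. Moreover, there is a function $\psi$, monotone along $\Gamma$ and equal to $u$ at $x$ and $y$, such that
\[
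 \max_\Gamma|u-\psi|\lesssim(|x-y|+\rho)^\beta\max_\Gamma|u|+\rho^{\beta/2}.
\]
\end{lemma}
\begin{proof}
The trunk is connected, has $K[C]$ loops, and has at most $1+1/M_1$ vertices of degree one. So its degrees different from two add up to $O(K[C]+1)$. We declare $o$ and the vertices of these degrees to be segments. The other vertices form $O(K[C]+1)$ paths. Along each path the flux $Q_e$ is monotone, since it drops by $m(\tau^{-1}x)$ at the vertex $x$.

The points $\pm2^j\rho^{d+\beta}$, $j\ge0$, divide $[-1,1]$ into $O(\log(1/\eps))$ intervals. Each vertex at which the flux passes from one interval to another also becomes a segment. There remain runs of consecutive vertices whose adjacent trunk fluxes all lie in one interval. The runs belonging to the interval around zero form $Z$, and each of them contributes at most $2\rho^{d+\beta}$ to $m(\tau^{-1}Z)$. The other runs are segments.

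Let $\Gamma$ be a subpath with $x\ne y$. Let $R$ be its resistance, $T:=\tau^{-1}\Gamma$ and $M:=m(T)$. On $\Gamma$ the flux has constant sign, varies by a factor of at most two, and satisfies $|Q_e|\ge\max\{M,\rho^{d+\beta}\}\ge M_0$. Hence, by \eqref{eq:zhol},
\begin{equation}\label{eq:MR}
 MR\le|z(x)-z(y)|\lesssim(|x-y|+\rho)^\beta,\qquad R\lesssim\rho^{-d-\beta}.
\end{equation}

Apply Lemma \ref{lem:mult} with $A$ equal to $A_0$ plus a link of conductance $1/R$ between $x$ and $y$. Then
\[
 \delta\lesssim\delta_0+(|x-y|+h)^{1+\gamma}R^{-\gamma}.
\]
By \eqref{eq:link}, the increments of $p$ and $U$ between $x$ and $y$ are $O(\sqrt{R\delta})$. The same holds for $z$ and $\hat U$, because $D(p-z)+\tD(U-\hat U)\lesssim\delta$. It follows that
\[
 M^2R\le\sum_\Gamma R_eQ_e^2\le\frac2R\,|z(x)-z(y)|^2\lesssim\delta .
\]
The mean of $J_e$ along $\Gamma$, with weights $h/C_e$, is $O(\sqrt{\delta/R})$. By \eqref{eq:Ubound}, $J_e$ varies along $\Gamma$ by at most $\mu\int_T|U|\lesssim M+\sqrt{M\delta}$. Thus
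\[
 \sum_\Gamma R_e|J_e|^2\lesssim\delta+M^2R+MR\,\delta\lesssim\delta ,
\]
and \eqref{eq:tight} gives $\sum_\Gamma w_e\lesssim\delta$. By H\"older's inequality,
\[
 \Big(\sum_\Gamma L_e\Big)^{1+\gamma}\le R^\gamma\sum_\Gamma w_e\lesssim(|x-y|+h)^{1+\gamma}+\delta_0R^\gamma .
\]
Since $\delta_0R^\gamma\lesssim\delta_0/M_0=M_0\le\rho^2$, the bound on the length follows.

Finally, let $\psi$ interpolate $u(x)$ and $u(y)$ with increments proportional to $h/C_e$. The flux of $\hat u$ varies along $\Gamma$ by at most $\mu\int_T|u|$, and $u-\hat u$ varies by $O(\sqrt{R\delta_1})$. Using Lemma \ref{lem:ustar}, we obtain
\[
 \max_\Gamma|u-\psi|\lesssim R\int_T|u|+\sqrt{R\delta_1}\lesssim MR\max_\Gamma|u|+\big(\sqrt{MR}+1\big)\sqrt{R\delta_1}.
\]
We conclude by \eqref{eq:MR}, which also gives $R\delta_1\lesssim\rho^\beta$.
\end{proof}

\subsection{A nondegenerate zero}
Next we find a place where $u$ rises from $0$ to $a$ within a distance much smaller than $s$.

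\begin{lemma}\label{lem:zero}
There is a vertex $x_0$ with the following property. Let $S_t:=\{y\in[0,1]^d;\ |y-x_0|=t\}$. For all $t\in[s,2s]$ outside a set of measure $O(s^2)$ there are thick vertices $x_\pm$ within distance $\Lambda h$ of $S_t$ such that
\[
 u(x_+)\ge a-O(\rho^\beta),\qquad u(x_-)\le O(\rho^\beta).
\]
\end{lemma}
\begin{proof}
Let $v$ be the exact solution of $(\tD,\mu u^*)$ with $v(o)=u(o)$. Then $D(u-v)\lesssim\delta_1$ by Lemma \ref{lem:ustar} and \eqref{eq:poinc}. Consider the acyclic flow $j_e:=C_e|\nabla_ev|/h$, directed towards smaller values of $v$. Its net outflow is $\mu u^*(x)m(x)$ at $x\ne o$, and it is $O(\sqrt{\delta_1})$ at $o$ since $\int u=0$.

We decompose this flow into weighted directed paths from vertices with positive net outflow to vertices with negative net outflow. The paths through an edge $e$ have total weight $j_e$. The total weight of all paths is $\approx1$, because $\Norm u_1\ge\Norm u^2/\Norm u_\infty\gtrsim1$.

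Call $x\ne o$ \emph{typical} if
\[
 |u^*(x)|\ge4a,\qquad|(u-v)(\tau x)|\le a,\qquad|x-\tau x|\ge5s .
\]
Each segment has length $O(1)$, so its $5s$-neighborhood has measure $O(s^{d-1})$. Using also \eqref{eq:proj}, we see that the paths with an end which is not typical have total weight
\[
 \lesssim\sqrt{\delta_1}+a+\delta_1/a^2+K_*\big(\rho^{d+\beta}+s^{d-1}\big).
\]
By \eqref{eq:few} this tends to zero with $\eps$.

For every set $E'$ of active edges, H\"older's inequality gives
\begin{equation}\label{eq:holder}
 \sum_{E'}L_ej_e^\alpha\le\Big(\sum_ew_e\Big)^{1-\alpha/2}\Big(\sum_{E'}R_ej_e^2\Big)^{\alpha/2}.
\end{equation}
Let $E_1$ consist of the active edges with $0<v<a$ at both ends. Along each path $v$ drops by at most $a$ on $E_1$, so $\sum_{E_1}R_ej_e^2\lesssim\sum_{E_1}j_e|\nabla_ev|\lesssim a$. As $j_e\lesssim1$, we get $\sum_{E_1}L_ej_e\lesssim a^{\alpha/2}\le s^2$.

Let $E_2$ consist of the active edges with an end which is not thick. If $x$ is an end of $e$, then $|\varphi(x)|$ is bounded by the variation of $\varphi$ along any path through $e$ plus the value of $|\varphi|$ at the end of that path. Summing over these paths gives
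\[
 j_e|\varphi(x)|\le\sum_{e'}j_{e'}|\nabla_{e'}\varphi|+\mu\int|u^*\varphi|+O(|\varphi(o)|)\lesssim D(\varphi)^{1/2}+\Norm\varphi .
\]
Hence $j_e\lesssim\rho^{d/2}$ on $E_2$, and \eqref{eq:holder} yields $\sum_{E_2}L_ej_e\lesssim\rho^{d(1-\alpha)/2}\le s^2$.

Consequently, there is a path with typical ends $x,y$ whose edges in $E_1\cup E_2$ have total length $O(s^2)$. Since $u^*>0$ on $\tau^{-1}(\tau x)$, the flow in this set is directed towards the trunk, and the path passes through $\tau x$. There $u\ge2a$, and so $v(\tau x)\ge a$. In the same way the path passes through $\tau y$, and $v(\tau y)\le-a$.

Thus the initial part of the path, where $v\ge a$, and the final part, where $v\le0$, both have diameter at least $5s$. Let $x_0$ be the last vertex of the initial part. The final part starts within distance $O(s^2)$ of $x_0$. So both parts cross $S_t$ for every $t\in[s,2s]$. Outside a set of $t$ of measure $O(s^2)$ they do so along edges which are not in $E_2$. Finally, at thick vertices $|u-v|^2\lesssim\rho^{-d}\delta_1\approx\rho^{2\beta}$.
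\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:end}
Let $M:=\ell^{d_*}$, so that $\delta_1\le M\le M_1$ for small $\eps$. With a large constant $c_1$ we define
\begin{align*}
 Y&:=\{y\in\Sigma_M\setminus Z;\ |y-x_0|\le3s,\ 0\le u^*(y)\le a\},\\
 Y_t&:=\{y\in Y;\ \operatorname{dist}(y,S_t)\le c_1\ell\}.
\end{align*}
Let $N_t\subset\R$ be the $c_1s^\beta a$-neighborhood of $u^*(Y_t)$. We estimate its Lebesgue measure $|N_t|$ in two ways.

\medskip\noindent\emph{Lower bound.}
Let $t$ be a radius allowed by Lemma \ref{lem:zero}. Since $d\ge2$, the set $S_t$ is connected. Partition the cube into boxes of side $\rho$. Two touching boxes lie in a common box of side $2\rho$, so by Proposition \ref{prop:u} the means of $u$ over them differ by $O(\rho^\beta)$. Likewise, $u(x_\pm)$ differs by $O(\rho^\beta)$ from the mean over a box touching $S_t$. Hence for every $\zeta\in[a/3,2a/3]$ there is a box $B$ of the partition, touching $S_t$, with $|u_B-\zeta|\lesssim\rho^\beta$.

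Proposition \ref{prop:u} and Lemma \ref{lem:ustar} give $\int_B|u^*-\zeta|^2\lesssim\rho^{d+2\beta}$. The vertices $x$ with $|x-\pi x|>\rho$ or $\tau x\in Z$ have measure $O(K_*\rho^{d+\beta})$, which is less than $m(B)/2$ by \eqref{eq:few}. So some other vertex $x\in B$ satisfies $|u^*(x)-\zeta|\lesssim\rho^\beta$. In particular, $0\le u(\tau x)\le a$.

Put $y:=\pi_Mx$. Then $y\notin Z$, and $|x-y|\lesssim\ell$ by Lemma \ref{lem:pend}. By Lemma \ref{lem:ustar},
\[
 |u^*(x)-u^*(y)|=|g(\pi x)-g(y)|\,u(\tau x)\lesssim\ell^\beta a .
\]
Therefore $y\in Y_t$ and $\zeta\in N_t$, provided $c_1$ is large. This shows that $|N_t|\ge a/3$, and
\begin{equation}\label{eq:lower}
 \int_s^{2s}|N_t|\,dt\ge\frac{as}6 .
\end{equation}

\medskip\noindent\emph{Upper bound outside the trunk.}
Let $M'=2^jM$, $j\ge0$, and consider the vertices $y$ outside the trunk with $M'\le M_y<2M'$. None of them has two such descendants with disjoint subtrees. So they split into chains, each totally ordered by ancestry, and vertices from different chains have disjoint sets $T_y$.

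Pick one vertex $y\in Y$ from each chain that meets $Y$. By Lemma \ref{lem:pend}, the corresponding sets $T_y$ lie within distance $O(s+M'^{1/d_*})$ of $x_0$, except for a set of total measure $O(\delta_1)$. The number of these chains is therefore
\[
 \lesssim\frac{(s+M'^{1/d_*})^d+\delta_1}{M'}\lesssim\frac{s^d}{M'}+M'^{d/d_*-1}.
\]
Since $d_*>d$, summation over $j$ gives $O(s^d\ell^{-d_*})$ chains in total. By Lemma \ref{lem:ustar}, $u^*$ varies by $O(s^\beta a)$ on the part of a chain that lies in $Y$. For every $t$, the vertices outside the trunk thus contribute to $|N_t|$ at most
\[
 O\big(s^{d+\beta}\ell^{-d_*}a\big)=O(s^\omega a).
\]

\medskip\noindent\emph{Upper bound on the trunk.}
For each segment that meets $Y$, let $\Gamma$ be the subpath between its first and last vertex in $Y$. By Lemma \ref{lem:trunk}, $\Gamma$ has length $O(s)$. The monotone function $\psi$ of that lemma takes values in $[0,a]$, because $u=u^*$ on the trunk. The lemma then gives first $\max_\Gamma|u|\le2a$, and next $\max_\Gamma|u-\psi|\lesssim s^\beta a$.

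Cut $\Gamma$ into $O(s/\ell)$ consecutive pieces of diameter $O(\ell)$. The oscillations of $\psi$ on the pieces add up to at most $a$. A piece meets $Y_t$ only for $t$ in a set of measure $O(\ell)$, and it then contributes to $|N_t|$ at most the oscillation of $\psi$ on it plus $O(s^\beta a)$. So one segment contributes to $\int_s^{2s}|N_t|\,dt$ at most
\[
 O\big(\ell a\,(1+s^{\beta-\omega})\big)=O(\ell a).
\]

\medskip
There are $O(K_*)$ segments. Adding the two upper bounds, we obtain
\[
 \int_s^{2s}|N_t|\,dt\lesssim K_*\,s^{1+\omega}a .
\]
Together with \eqref{eq:lower} this gives $K_*\gtrsim s^{-\omega}$, which contradicts \eqref{eq:few} for small $\eps$. Hence
\[
 K[C]+1>\frac{s^{-\omega/2}}{\log(1/\eps)}\gtrsim\eps^{-\theta}
\]
for some $\theta=\theta(d,\gamma)>0$. \qed

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:aux}]
Put $\sigma':=\sigma+\sigma(B)\,m|_B/m(B)$. Let $\mathcal P_j$, $j=0,1,\dots$, be the partitions of $B$ into boxes of side $2^{-j}r\ge h$, followed by a last partition into single vertices. Then $\#\mathcal P_j\lesssim2^{jd}$. Choose a vertex $x_S$ in each $S\in\mathcal P_j$. For $j\ge1$, join $x_S$ to the chosen vertex of the parent of $S$, if they differ, by a link of conductance $2^{\beta j}\sigma'(S)$. Let $A$ be the sum of these links. By \eqref{eq:link} and H\"older's inequality,
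\[
 \Emet[A]\lesssim\sum_j(2^{-j}r)^{1+\gamma}\,2^{\beta\gamma j}\,2^{jd(1-\gamma)}\sigma(B)^\gamma=r^{1+\gamma}\sigma(B)^\gamma\sum_j2^{-j\beta(2-\gamma)}.
\]
Let $v_j$ be equal to $v(x_S)$ on each $S\in\mathcal P_j$. Then
\[
 \sum_{j\ge1}2^{\beta j}\int|v_j-v_{j-1}|^2\,d\sigma'\le D_A(v),
\]
so $\int|v-v_0|^2d\sigma'\lesssim D_A(v)$ by the Cauchy--Schwarz inequality. Also $\sigma(B)|v_B-v_0|^2\le\int|v-v_0|^2d\sigma'$. Multiplying $A$ by a constant, we obtain the first claim.

If $\sigma=m|_B$, we use that $v_j-v_{j-1}$ is constant on sets of measure $\gtrsim(2^{-j}r)^d$. This gives
\[
 \Norm{v_j-v_{j-1}}^2_{L^q(B)}\lesssim(2^{-j}r)^{-d(1-2/q)}\,2^{-\beta j}D_A(v).
\]
We sum the square roots over $j$ and note that $\Norm{v-v_B}_{L^q(B)}\le2\Norm{v-v_0}_{L^q(B)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
We may assume $W>0$. Let $x_0$ be the center of the ball and $k:=(2\Lambda^2W/r)^{1/\gamma}$. To each edge $(x,y)\in E'$ with $C_e>k$ we assign the interval between $|x-x_0|$ and $|y-x_0|$. By (M2), these intervals have total length at most $\Lambda^2Wk^{-\gamma}=r/2$. Hence there is a $(2/r)$-Lipschitz nonincreasing function $\chi$, equal to $1$ on $[0,r]$ and to $0$ on $[2r,\infty)$, which is constant on each of them. For $\eta(x):=\chi(|x-x_0|)$ the sum in question is
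\[
 \lesssim r^{-2}\sum_{e\in E',\ C_e\le k}L_eC_e\le r^{-2}k^{1-\gamma}W\lesssim r^{-1-1/\gamma}W^{1/\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cacc}]
These are the discrete Picone and Caccioppoli inequalities. For any real $\psi$, expanding both sides on each edge shows that
\[
 D(\psi v)=D(v,\psi^2v)+\sum_{e=(x,y)}c_e|\nabla_e\psi|^2\,v(x)\cdot v(y).
\]
The choice $\psi=\zeta/v$ gives (i). In the situation of (ii) the identity yields
\[
 D(\psi v)\le\int\psi^2|f||v|+\sqrt{\delta D(\psi^2v)}+\int|v|^2d\sigma_\psi .
\]
The product rule gives $D(\psi^2v)\le2D(\psi v)+4\int|v|^2d\sigma_\psi$, and Young's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AHN} A. Alkhaled, J. Haskovec and K. Nik: Optimal transportation networks with non-Newtonian flows. arXiv:2612.24244.
\bibitem{BHMR} M. Burger, J. Haskovec, P. Markowich and H. Ranetbauer: A mesoscopic model of biological transportation networks. Commun. Math. Sci. 17 (2019), 1213--1234.
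\bibitem{Corson} F. Corson: Fluctuations and redundancy in optimal transport networks. Phys. Rev. Lett. 104 (2010), 048703.
\bibitem{Davies} E. B. Davies: Heat Kernels and Spectral Theory. Cambridge University Press, 1989.
\bibitem{Durand} M. Durand: Structure of optimal transport networks subject to a global constraint. Phys. Rev. Lett. 98 (2007), 088701.
\bibitem{Fiedler73} M. Fiedler: Algebraic connectivity of graphs. Czechoslovak Math. J. 23 (1973), 298--305.
\bibitem{Fiedler75} M. Fiedler: A property of eigenvectors of nonnegative symmetric matrices and its application to graph theory. Czechoslovak Math. J. 25 (1975), 619--633.
\bibitem{GHW} F. G\"oring, C. Helmberg and M. Wappler: Embedded in the shadow of the separator. SIAM J. Optim. 19 (2008), 472--501.
\bibitem{HV} J. Haskovec and J. Vyb\'\i ral: Robust network formation with biological applications. Netw. Heterog. Media 19 (2024); arXiv:2311.17437.
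\bibitem{HC} D. Hu and D. Cai: Adaptation and optimization of biological transport networks. Phys. Rev. Lett. 111 (2013), 138701.
\bibitem{KRW} F. Kaiser, H. Ronellenfitsch and D. Witthaut: Discontinuous transition to loop formation in optimal supply networks. Nat. Commun. 11 (2020), 5796.
\bibitem{KSM} E. Katifori, G. J. Sz\"oll\H osi and M. O. Magnasco: Damage and fluctuations induce loops in optimal transport networks. Phys. Rev. Lett. 104 (2010), 048704.
\bibitem{Mazya} V. Maz'ya: Sobolev Spaces. Second edition, Springer, 2011.
\bibitem{San} F. Santambrogio: Optimal channel networks, landscape function and branched transport. Interfaces Free Bound. 9 (2007), 149--169.
\bibitem{SBXD} J. Sun, S. Boyd, L. Xiao and P. Diaconis: The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. SIAM Rev. 48 (2006), 681--699.
\bibitem{Tovar} H. Tovar, G. V\'azquez-Victorio, E. Hern\'andez-Lemus, A. Cervera and D. P\'erez-Calixto: Cost convexity controls the architecture of resistance-optimal networks. arXiv:2610.03627.
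\bibitem{Xia} Q. Xia: Optimal paths related to transport problems. Commun. Contemp. Math. 5 (2003), 251--279.
\end{thebibliography}

\end{document}
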